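\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Constants for Sample Cross-Covariances\\ with Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the asymptotically best upper and lower bounds on the expected
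operator-norm error of a sample cross-covariance matrix in terms of the sample
size and the norms and effective ranks of the marginal covariances. Each of
the two vectors is centered Gaussian, and their joint law is arbitrary. As the
sample size and the larger effective rank tend to infinity, the optimal
constants in the two-sided estimate of Chen and Sanz-Alonso are $1/\sqrt3$ and
$\sqrt2$. For prescribed marginals of large effective rank, the error is
asymptotically maximized by matching the principal components of the two
vectors. Independence asymptotically minimizes it among jointly Gaussian laws,
but not among all joint laws.
\end{abstract}

\section{Introduction}

The error of a Gaussian sample covariance matrix is understood down to the
constants. Koltchinskii and Lounici \cite{KL} identified its order in terms of
the effective rank $r(\Sigma)=\tr(\Sigma)/\|\Sigma\|$. Han \cite{Han} later
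proved that
\begin{equation}\label{eq:han}
\E\bigg\|\frac1N\sum_{i=1}^NX_iX_i^\top-\Sigma\bigg\|
\le\bigg(1+\frac C{\sqrt{r(\Sigma)}}\bigg)\|\Sigma\|
\bigg(2\sqrt{\frac{r(\Sigma)}N}+\frac{r(\Sigma)}N\bigg),
\end{equation}
with asymptotic equality for isotropic data.

For a centered, jointly Gaussian pair $(X,Y)$ whose marginal covariances have
effective ranks $r_X$ and $r_Y$, Chen and Sanz-Alonso \cite{CS} showed that
\begin{equation}\label{eq:cs}
\E\bigg\|\frac1N\sum_{i=1}^NX_iY_i^\top-\E XY^\top\bigg\|
\asymp(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y}N}+\frac{\sqrt{r_Xr_Y}}N\bigg).
\end{equation}
Their upper bound needs only sub-Gaussian marginals, while their lower bound
uses joint Gaussianity. Neither the shape of the two spectra nor the
dependence between $X$ and $Y$ appears on the right. Any effect they have is
hidden in the constants.

This paper asks how far \eqref{eq:cs} can be sharpened. We allow every joint
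law with Gaussian marginals, compute to leading order the largest and the
smallest error compatible with $N$, $r_X$ and $r_Y$, and identify laws that
attain them.

\section{Main Results}

Let $X$ and $Y$ be centered Gaussian vectors with nonzero covariance matrices
$\Sigma_X$ and $\Sigma_Y$, labeled so that $r_X\ge r_Y$. A \emph{coupling} is
any joint law with these marginals. It is \emph{Gaussian} if $(X,Y)$ is
jointly Gaussian. Given i.i.d.\ copies $(X_i,Y_i)_{i=1}^N$, set
\[
M:=\frac1N\sum_{i=1}^NX_iY_i^\top-\E XY^\top,\qquad
\cE:=\frac{\E\|M\|}{(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}},\qquad
a:=\sqrt{\frac{r_X}N},\quad b:=\sqrt{\frac{r_Y}N}.
\]
Thus \eqref{eq:cs} reads $\cE\asymp\cR$, where $\cR:=\sqrt{a^2+b^2}+ab$.
The constant $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are
universal. For $a\ge b>0$, define
\[
\Psi(a,b):=a\sqrt{1+b^2},\qquad \Phi(a,b):=\min_{k>0}\sqrt{\varphi(k)},
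\]
where
\[
\varphi(k):=\frac{a^2+2k}{a^2+k}
\bigg(a^2+b^2+\frac{a^2b^2}k+(a^2+2k)(b^2+k)\bigg).
\]

\begin{theorem}\label{thm:main}
For all Gaussian marginals, every coupling and every $N\ge1$,
\begin{equation}\label{eq:main}
\big(1-Cr_X^{-1/2}-CN^{-1/2}\big)\Psi(a,b)\le\cE\le
\big(1+Cr_X^{-1/12}\big)\Phi(a,b).
\end{equation}
Both functions are optimal at every point: given $a_0\ge b_0>0$, there are two
sequences of jointly Gaussian laws, indexed by $N$ and with
$(a,b)\to(a_0,b_0)$, along which $\cE$ tends to $\Psi(a_0,b_0)$ and to
$\Phi(a_0,b_0)$, respectively. Consequently,
\begin{equation}\label{eq:constants}
\frac1{\sqrt3}-o(1)\le\frac{\cE}{\cR}\le\sqrt2+o(1)
\qquad\text{as }\min(N,r_X)\to\infty,
\end{equation}
and neither constant can be improved. Moreover, $\cE\asymp\cR$ for every
coupling and all $N,r_X,r_Y$.
\end{theorem}

The second theorem fixes the marginals and varies the coupling. Let
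$(\sigma_\ell,v_\ell)$ and $(\tau_\ell,h_\ell)$ be the eigenpairs of $\Sigma_X$
and $\Sigma_Y$, with eigenvalues in nonincreasing order. The \emph{aligned}
coupling is
\[
X=\sum_\ell\sqrt{\sigma_\ell}\,\xi_\ell v_\ell,\qquad
Y=\sum_\ell\sqrt{\tau_\ell}\,\xi_\ell h_\ell,
\]
with the same independent standard Gaussians $\xi_\ell$ in both sums. Write
$\cE^\parallel$ and $\cE^\perp$ for the values of $\cE$ under the aligned and
the independent coupling.

\begin{theorem}\label{thm:couplings}
For all Gaussian marginals and every $N\ge1$,
\begin{align}
\cE&\le\big(1+Cr_X^{-1/12}\big)\cE^\parallel
&&\text{for every coupling},\label{eq:worst}\\
\cE&\ge\big(1-Cr_X^{-1/12}\big)\cE^\perp
&&\text{for every Gaussian coupling},\label{eq:best}\\
\cE^\parallel&\le\big(2/\sqrt3+Cr_X^{-1/12}\big)\cE^\perp.\label{eq:gap}
\end{align}
The constant $2/\sqrt3$ cannot be lowered. Joint Gaussianity cannot be dropped
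from \eqref{eq:best}: there is a sequence of couplings with $r_X=N\to\infty$
and $\limsup\cE/\cE^\perp<1$.
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item Theorem~\ref{thm:main} supplies the constants in \eqref{eq:cs} and
removes joint Gaussianity from its lower bound. Lemma~\ref{lem:nested} gives
\begin{equation}\label{eq:phi}
a(1+b)\le\Phi(a,b)\le a+b+ab,\qquad\Phi(a,a)=2a+a^2.
\end{equation}
Hence the leading term of \eqref{eq:han} remains valid for every coupling of
two Gaussian vectors of equal effective rank. For unequal ranks, the natural
guess $a+b+ab$ is not optimal: taking $k=1/2$ gives $\Phi(2,1)^2\le205/9<25$.

\item For $X=Y$, the leading term of $\cE$ is described in \cite{Han} and, in
the proportional regime, in \cite{Sto}. The singular values for independent
isotropic vectors are studied in \cite{SRN}. More generally, \cite{BBH,BCSH}
compare Gaussian matrices and their sample covariances with free operators, up
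to errors that involve the ambient dimension. These works assume joint
Gaussianity and do not optimize over couplings. For $X=Y$, the standard
decoupling inequality \cite[Lemma 5.2]{vH} gives \eqref{eq:gap} with
constant $2$.

\item The quantity $\Lambda$ used below is modeled on Lehner's variational
formula \cite{Leh} and on its version for sample covariances \cite{PH}. For
the upper bound we estimate a multiplication operator on functions of low
degree. This method is developed for Gaussian series in \cite{BKNPW}, where an
extension to independent sums is announced. Since our joint law is not
Gaussian, we use the Hoeffding decomposition in place of Hermite polynomials,
with weights that depend on the observation. The termwise comparison with a
homogeneous model is in the spirit of \cite{CHZ}. The resolvent argument in
Proposition~\ref{prop:gauss} follows the approach of \cite{HT}.

\item The exponent $1/12$ is not optimized, and \eqref{eq:han} has a better
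remainder when $X=Y$. Some remainder is needed in \eqref{eq:gap}, since
$\cE^\parallel/\cE^\perp\to\sqrt2$ for scalar variables as $N\to\infty$. We do
not determine the best non-Gaussian coupling of two prescribed marginals.
\end{enumerate}
\end{remark}

From now on we normalize $\|\Sigma_X\|=\|\Sigma_Y\|=1$ and write $r:=r_X$ and
$\eps:=r^{-1/12}$. ``Large'' means larger than a universal constant. We use
\cite[Theorem 2.1]{CS} in the following form, where the first estimate comes
from integrating the tail bound stated there:
\begin{equation}\label{eq:apriori}
(\E\|M\|^2)^{1/2}\lesssim\cR\ \text{ for every coupling},\qquad
\cE\gtrsim\cR\ \text{ for every Gaussian coupling}.
\end{equation}
Note that $\cR\asymp\Psi\asymp a(1+b)$.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:couplings}]
The lower bound in \eqref{eq:main} and the estimate $\cE\gtrsim\cR$ are
Proposition~\ref{prop:psi}. For the upper bound in \eqref{eq:main} and for
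\eqref{eq:worst}--\eqref{eq:gap}, we may assume that $r$ is large, by
\eqref{eq:phi} and \eqref{eq:apriori}. There are three cases.

If $a>1/\eps$, Lemma~\ref{lem:few} gives $\cE=(1+O(\eps))a\nu$ for every
coupling, where $\nu\le1+b$ does not depend on the coupling. All four
inequalities follow.

If $a\le1/\eps$ and $r_Y<r^{2/3}$, append $\lceil r^{2/3}\rceil$ independent
standard Gaussian coordinates to $Y$. This cannot decrease $\cE$, and the new
parameter $b'$ satisfies $b'/a\lesssim\eps^2$ and $b'\lesssim\eps$. By
Theorem~\ref{thm:upper} and \eqref{eq:phi}, $\cE\le(1+C\eps)a$. Since
$N\ge r^{5/6}$, Proposition~\ref{prop:psi} gives $\cE\ge(1-C\eps)a$. Both
bounds hold for every coupling, and the four inequalities follow again.

If $a\le1/\eps$ and $r_Y\ge r^{2/3}$, we use a number $\Lambda(\Sigma)$,
defined in Section~\ref{sec:upper} from the covariance $\Sigma$ of $(X,Y)$.
Let $\Lambda^\parallel$ and $\Lambda^\perp$ be its values for the aligned and
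independent couplings. Theorem~\ref{thm:upper} gives
\[
\cE\le(1+C\eps)\min(\Phi,\Lambda^\parallel),\qquad
\cE^\perp\le(1+C\eps)\Lambda^\perp.
\]
Proposition~\ref{prop:gauss} gives $\Lambda(\Sigma)\le(1+C\eps)\cE$ for every
Gaussian coupling, and Lemma~\ref{lem:compare} gives
$\Lambda^\perp\le\Lambda(\Sigma)\le(2/\sqrt3)\Lambda^\perp$. Together these
prove the four inequalities.

For \eqref{eq:constants}, note that $\cR\le a(\sqrt2+b)\le\sqrt3\,\Psi$, with
equality at $a=b=1/\sqrt2$. Also $\Phi\le a+b+ab\le\sqrt2\,\cR$, and
$\Phi/\cR\to\sqrt2$ as $a=b\to0$. The optimality statements and the
counterexample now follow from Section~\ref{sec:examples}.
\end{proof}

\section{Upper Bound}\label{sec:upper}

We write $\preceq$ for the positive semidefinite order and $\le$ for the
entrywise order. The Frobenius and nuclear norms are $\|\cdot\|_F$ and
$\|\cdot\|_*$. After rotating and appending zero coordinates, assume that
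$X,Y\in\R^n$ and that $\Sigma_1:=\Sigma_X$ and $\Sigma_2:=\Sigma_Y$ are
diagonal with nonincreasing entries. Write $X=\Sigma_1^{1/2}g_1$ and
$Y=\Sigma_2^{1/2}g_2$, where each $g_j$ is a standard Gaussian vector, and put
$r_j:=\tr\Sigma_j$. Set
\[
V:=\frac1{\sqrt N}\begin{pmatrix}X&0\\0&Y\end{pmatrix}\in\R^{2n\times2},\quad
J:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\Sigma[K]:=N\,\E VKV^\top,\quad \cT(D):=\E V^\top DV.
\]
The last two maps are linear, preserve $\preceq$, and depend only on the
covariance $\Sigma$ of $(X,Y)$. The matrix
\[
H:=\sum_{i=1}^NV_iJV_i^\top-\Sigma[J]
=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}
\]
has the same norm as $M$.

For $T=\left(\begin{smallmatrix}s&c\\c&t\end{smallmatrix}\right)$, let
\[
\cU:=\{T\succ0:T^{-1}\succ J\}=\{T\succ0:c+\sqrt{st}<1\},\qquad
\cU_+:=\{T\in\cU:c\ge0\}.
\]
For $T\in\cU$, put $\Delta:=(1-c)^2-st$ and
\begin{equation}\label{eq:K}
K(T):=(J-T)^{-1}-J=J(T^{-1}-J)^{-1}J
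=\frac1\Delta\begin{pmatrix}t&c(1-c)+st\\c(1-c)+st&s\end{pmatrix}.
\end{equation}
This matrix is positive definite and has two monotonicity properties.
\begin{itemize}
\item[(K1)] If $0\prec T'\preceq T\in\cU$, then $T'\in\cU$ and
$K(T')\preceq K(T)$.
\item[(K2)] If $T\in\cU_+$, $T'\succ0$ and $|T'_{jl}|\le T_{jl}$ for all
$j,l$, then $T'\in\cU$ and $|K(T')_{jl}|\le K(T)_{jl}$ for all $j,l$.
\end{itemize}
The first is immediate from \eqref{eq:K}. The second follows from the series
$K(T)=\sum_{m\ge1}J(TJ)^m$, which converges because $TJ$ has eigenvalues
$c\pm\sqrt{st}$.

For $\lambda>0$, define
\begin{align*}
F^\Sigma_\lambda(K)&:=\cT\big((\lambda I-\Sigma[K])^{-1}\big)
&&\text{for }K\succeq0,\ \Sigma[K]\prec\lambda I,\\
F^\circ_\lambda(K)&:=b^2(\lambda I-K)^{-1}
+\frac{a^2-b^2}{\lambda-K_{11}}\,e_1e_1^\top
&&\text{for }0\preceq K\prec\lambda I.
\end{align*}
Call $\lambda$ \emph{feasible} for one of these families $F$ if there is
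$T\in\cU$ such that $K(T)$ lies in the domain of $F_\lambda$ and
$F_\lambda(K(T))\preceq T$. Let $\Lambda(\Sigma)$ be the infimum of the
feasible $\lambda$ for $F^\Sigma$. The superscripts $\parallel$ and $\perp$
refer to the aligned and independent couplings. In particular,
\begin{equation}\label{eq:Fperp}
F^\perp_\lambda(K)=
\diag\Big(\frac1N\tr\big[\Sigma_j(\lambda I-K_{jj}\Sigma_j)^{-1}\big]\Big)_{j=1,2}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $r$ be large and $r_Y\ge r^{2/3}$. Then every coupling satisfies
$\cE\le(1+C\eps)\min(\Phi(a,b),\Lambda^\parallel)$. Moreover,
$\cE^\perp\le(1+C\eps)\Lambda^\perp$.
\end{theorem}

The proof rests on three lemmas. The first two are deterministic.

\begin{lemma}\label{lem:fixed}
If $\lambda$ is feasible for $F=F^\Sigma$ or $F=F^\circ$, then
$F_\lambda(K(T_*))=T_*$ for some $T_*\in\cU_+$. In this case
$T_*\succeq\lambda^{-1}\diag(a^2,b^2)$ and $\lambda>a$.
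\end{lemma}

\begin{proof}
Both maps are continuous and increasing for $\preceq$, with
$F_\lambda(0)=\lambda^{-1}\diag(a^2,b^2)$. Also, $K_{12}\ge0$ implies
$F_\lambda(K)_{12}\ge0$. This is clear for $F^\circ$. For $F^\Sigma$, the
blocks of $D=(\lambda I-\Sigma[K])^{-1}$ satisfy
$D_{12}=K_{12}D_{11}\Sigma_{XY}(\lambda I-K_{22}\Sigma_2)^{-1}$, where
$\Sigma_{XY}:=\E XY^\top$. Therefore
\[
F^\Sigma_\lambda(K)_{12}=\frac{K_{12}}N
\tr\big[D_{11}\Sigma_{XY}(\lambda I-K_{22}\Sigma_2)^{-1}\Sigma_{XY}^\top\big]\ge0.
\]
Let $T$ witness feasibility, and set $T_1=F_\lambda(0)$ and
$T_{m+1}=F_\lambda(K(T_m))$. By (K1), \eqref{eq:K} and induction,
$T_m\in\cU_+$ and $T_m\preceq T_{m+1}\preceq T$. The limit $T_*$ is the
required fixed point, and $T_*\succeq F_\lambda(0)$. Finally,
$\lambda>K(T_*)_{22}\ge(T_*)_{11}\ge a^2/\lambda$.
\end{proof}

\begin{lemma}\label{lem:nested}
The smallest feasible $\lambda$ for $F^\circ$ is $\Phi(a,b)$, and
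\eqref{eq:phi} holds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fixed}, it suffices to find all fixed points in $\cU_+$.
Write $K=K(T)$ and $k=K_{12}>0$. When $K\prec\lambda I$, the equation
$T=F^\circ_\lambda(K)$ holds if and only if the entries $(1,1)$, $(2,2)$ and
$(1,2)$ of $(\lambda I-K)T$ are $a^2$, $b^2$ and $0$. Indeed,
$F^\circ_\lambda(K)$ satisfies these three linear equations, and they
determine a symmetric $T$. From \eqref{eq:K} we have $KT=KJ-JT$ and
\begin{equation}\label{eq:Delta}
(1-c)^2-st=\frac{1-c}{1+k}.
\end{equation}
The three equations therefore become
\begin{equation}\label{eq:three}
\lambda s=a^2+k-c,\qquad \lambda t=b^2+k-c,\qquad
\lambda c=\frac{t(k+c)}{1-c}.
\end{equation}
Multiply the third by $s$ and use the first together with \eqref{eq:Delta}.
This gives $c(1+k)(a^2+k-c)=(k+c)(k-c-kc)$, or equivalently
\begin{equation}\label{eq:c}
\frac c{1-c}=\frac{k^2}{(1+k)(a^2+k)}.
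\end{equation}
It follows from \eqref{eq:c} that
\[
\frac{k+c}c=\frac{(1+k)(a^2+2k)}k,\qquad
\frac{b^2+k-c}{1-c}
=\frac{a^2b^2+k(a^2+b^2)+k(a^2+2k)(b^2+k)}{(1+k)(a^2+k)}.
\]
By the last two equations in \eqref{eq:three}, the product of these quantities
is $\lambda^2$. Hence $\lambda^2=\varphi(k)$.

Conversely, fix $k>0$. Define $c\in(0,\min(1,k))$ by \eqref{eq:c}, put
$\lambda=\sqrt{\varphi(k)}$, and define $s,t>0$ by the first two equations in
\eqref{eq:three}. Reversing the computation gives the third equation and then
\eqref{eq:Delta}. Thus $c+\sqrt{st}<1$, and $K:=(J-T)^{-1}-J$ has $K_{12}=k$
and satisfies the three linear equations. They imply
\[
(\lambda-K_{11})s=a^2+kc>0,\qquad t\det(\lambda I-K)=b^2(\lambda-K_{11})>0.
\]
So $K\prec\lambda I$, and $T$ is given by the formula for
$F^\circ_\lambda(K)$. In particular $T\succ0$, and $T$ is a fixed point in
$\cU_+$. This proves the first assertion.

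For \eqref{eq:phi}, first note that
$\varphi(k)\ge a^2(1+b^2+b^2/k+k)\ge a^2(1+b)^2$. Next take $\lambda=a+b+ab$
and $T=\diag(a/(1+b),b/(1+a))\in\cU$. Then
\[
\diag(b,a)-K(T)=\frac{ab}{1+a+b}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\succeq0,
\qquad F^\circ_\lambda(\diag(b,a))=T,
\]
so $\lambda$ is feasible. Finally, if $a=b$ and $y=k(a^2+k)$, then
$\varphi(k)=(a^4+4y)(a^2+y)/y$. Its minimum over $y>0$ is $(2a+a^2)^2$.
\end{proof}

The third lemma contains the probabilistic estimate. Given $T_*\in\cU_+$ and a
symmetric $2n\times2n$ matrix $D$, define a random $2\times2$ matrix $T_D(V)$
as follows. Its diagonal is that of $T_*$. Its off-diagonal entry is the point
of $[-(T_*)_{12},(T_*)_{12}]$ nearest to $(V^\top DV)_{12}$. It is a convex
combination of $T_*$ and the conjugate of $T_*$ by $\diag(1,-1)$, so it is
positive definite, and (K2) applies to it.

\begin{lemma}\label{lem:certificate}
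Let $r$ be large and $r_Y\ge r^{2/3}$, and fix any coupling. Suppose that
$\lambda\ge a$, that $T_*\in\cU_+$ satisfies
$T_*\succeq\lambda^{-1}\diag(a^2,b^2)$, and that
$0\prec D\preceq(\eps\lambda)^{-1}I$. Set
$B_{jl}:=\Sigma_j^{1/2}D_{jl}\Sigma_l^{1/2}$ and
$Q:=N\,\E VK(T_D(V))V^\top$. If
\begin{equation}\label{eq:certificate}
\|B_{jl}\|_*\le N(T_*)_{jl}\quad(j,l=1,2),\qquad D^{-1}+Q=(1+\eps)\lambda I,
\end{equation}
then $\cE\le(1+C\eps)\lambda$.
\end{lemma}

\begin{proof}
Put $p:=\lceil\eps^{-1}\log r\rceil$, $T_i:=T_D(V_i)$ and
$P:=\lambda^{-1/2}\diag(a,b)$. Then $T_i\succeq P^2$.

\emph{Step 1: small sets of observations.} For $\cI\subset\{1,\dots,N\}$ with
$|\cI|\le p$, let
\[
\Theta_\cI:=\Big\|D^{1/2}\sum_{i\in\cI}V_iT_i^{-1}V_i^\top D^{1/2}\Big\|.
\]
We claim that
\begin{equation}\label{eq:Theta}
\|(\Theta_\cI-1-\eps)_+\|_{L_2}\le\exp(-\eps^{-3/2}).
\end{equation}
Let $g_{i1},g_{i2}$ be the standard Gaussian vectors of observation $i$, and
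write $|B|=(B^\top B)^{1/2}$. Let $\rho$ be the largest absolute value among
\[
\frac\lambda{\sqrt{r_jr_l}}\,g_{ij}^\top B_{jl}g_{i'l}\quad(i\ne i'),\qquad
\frac\lambda{\sqrt{r_jr_l}}\big(g_{il}^\top|B_{jl}|g_{il}-\|B_{jl}\|_*\big),
\]
where $i,i'\in\cI$ and $j,l\in\{1,2\}$. None of these variables involves both
vectors of the same observation. Each is therefore a centered Gaussian
quadratic form, whatever the coupling. Its matrix has Frobenius norm at most
$1/(\eps\sqrt{r_Y})\le\eps^3$ and operator norm at most
$1/(\eps r_Y)\le\eps^7$. The Hanson--Wright inequality and a union bound give
$\|\rho\|_{L_4}\lesssim1$ and
\[
\mathbb P\big(\rho>\eps/(2p)\big)
\le Cp^2\exp\big(-\eps^{-2}/(C\log^2r)\big).
\]
The singular value decomposition shows that
$2|g_1^\top B_{12}g_2|\le g_1^\top|B_{21}|g_1+g_2^\top|B_{12}|g_2$. By
\eqref{eq:certificate}, the matrix $P^{-1}(V_i^\top DV_i-T_i)P^{-1}$ thus has
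diagonal entries at most $\rho$ and off-diagonal entries of modulus at most
$\rho$. For $i\ne i'$, we have $\|P^{-1}V_i^\top DV_{i'}P^{-1}\|\le2\rho$. So
for all $y_i\in\R^2$,
\[
\sum_{i,i'\in\cI}y_i^\top V_i^\top DV_{i'}y_{i'}
\le\sum_{i\in\cI}y_i^\top T_iy_i+2\rho\Big(\sum_{i\in\cI}\|Py_i\|\Big)^2
\le(1+2p\rho)\sum_{i\in\cI}y_i^\top T_iy_i.
\]
This says that $\Theta_\cI\le1+2p\rho$, and \eqref{eq:Theta} follows by
H\"older's inequality.

\emph{Step 2: functions of low degree.} Let $\E_i$ integrate out observation
$i$. For a $2n\times2n$ matrix-valued function $z$ of the sample, the
Hoeffding components are
$z_\cI:=\prod_{i\in\cI}(1-\E_i)\prod_{i\notin\cI}\E_i\,z$. They are orthogonal
for $\langle z,z'\rangle:=\E\tr(z^\top z')$. Consider the functions $z$ with
finite moments of all orders such that $z_\cI=0$ for $|\cI|>p$, and put
\[
\beta(z):=\sum_\cI\E\big[(\Theta_\cI-1-\eps)_+\|z_\cI\|_F^2\big].
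\]
For $T\in\cU$ and $u,v\in\R^2$, we have
$2u^\top Jv\le u^\top(T^{-1}-J)u+v^\top K(T)v$. Hence
\[
(u+v)^\top J(u+v)\le u^\top T^{-1}u+v^\top(J+K(T))v.
\]
Apply this with $T=T_i$ to the columns of $u_i:=V_i^\top(z-\E_iz)$ and
$v_i:=V_i^\top\E_iz$. Since $\E_iz$ is independent of $V_i$ and
$\Sigma[J]+Q\succeq-I$,
\[
\sum_i\langle v_i,(J+K(T_i))v_i\rangle
=\sum_\cI\Big(1-\frac{|\cI|}N\Big)\langle z_\cI,(\Sigma[J]+Q)z_\cI\rangle
\le\langle z,(\Sigma[J]+Q)z\rangle+\frac pN\langle z,z\rangle.
\]
Next, $z-\E_iz=\sum_{\cI\ni i}z_\cI$. Two different sets containing $i$ differ
at an index other than $i$, so the cross terms vanish in the following sum:
\[
\sum_i\langle u_i,T_i^{-1}u_i\rangle
=\sum_\cI\Big\langle z_\cI,\sum_{i\in\cI}V_iT_i^{-1}V_i^\top z_\cI\Big\rangle
\le(1+\eps)\langle z,D^{-1}z\rangle+(1+\eps)\lambda\beta(z).
\]
Here we used $D^{-1}\preceq(1+\eps)\lambda I$. Add the two estimates and use
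\eqref{eq:certificate}. With $\bar\lambda:=(1+\eps)^2\lambda+p/N$, we obtain
\begin{equation}\label{eq:form}
|\langle z,Hz\rangle|\le\bar\lambda\big(\langle z,z\rangle+\beta(z)\big).
\end{equation}
The absolute value is justified by replacing $z$ with $\diag(I,-I)z$, which
reverses the sign of $\langle z,Hz\rangle$ and preserves the right side. Since
$N\lambda\ge\sqrt r$, we have $\bar\lambda\le(1+C\eps)\lambda$.

\emph{Step 3: moments.} Let $z^m:=(H/\bar\lambda)^m$ for $1\le m\le p$. Its
components vanish for $|\cI|>m$. The right side of \eqref{eq:form} is a
quadratic form, so we may apply polarization to
$\langle z^m,z^m\rangle=\langle z^m,Hz^{m-1}\rangle/\bar\lambda$. This yields
\begin{equation}\label{eq:recursion}
\langle z^m,z^m\rangle\le\langle z^{m-1},z^{m-1}\rangle+\beta(z^m)+\beta(z^{m-1}),
\qquad 2\le m\le p.
\end{equation}
A crude bound on $\beta(z^m)$ suffices. Write $H/\bar\lambda=\sum_iZ_i$ with
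centered i.i.d.\ summands, and let $A:=Cp^2\sqrt r$. Since
$\bar\lambda\ge a$, the $L_{4p}$ norm of $\|Z_i\|_F$ is
$O(p\sqrt{r/N})$, and hence at most $A/\sqrt N$. By symmetrization and the
Khintchine--Kahane inequality, the Frobenius norm of any partial sum has
$L_{4p}$ norm at most $A$.

Fix $\cI$ with $|\cI|\le m$, and expand the $m$th power of
$\sum_{i\in\cI}Z_i+\sum_{i\notin\cI}Z_i$, treating the second sum as one term.
There are at most $(p+1)^p$ products. The projection $z\mapsto z_\cI$
annihilates each product that omits some $Z_i$ with $i\in\cI$, and it has norm
at most $2^p$ on $L_4$. H\"older's inequality gives
\[
\big(\E\|(z^m)_\cI\|_F^4\big)^{1/2}\le\big(2(p+1)A\big)^{2p}N^{-|\cI|}.
\]
There are at most $N^q$ sets of size $q$. By \eqref{eq:Theta} and
Cauchy--Schwarz,
\[
\beta(z^m)\le\exp\big(C\eps^{-1}\log^2r-\eps^{-3/2}\big)\le1.
\]
Finally, $\langle z^1,z^1\rangle\le2\E\|X\|^2\|Y\|^2/(Na^2)\le6r$. Thus
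\eqref{eq:recursion} gives $\E\|H\|^{2p}\le(6r+2p)\bar\lambda^{2p}$, and the
choice of $p$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $S_\ell:=\diag(\sqrt{\sigma_\ell},\sqrt{\tau_\ell})$. Up to a permutation
of coordinates, $\Sigma^\parallel[K]=\bigoplus_\ell S_\ell KS_\ell$. Since
$S_\ell\preceq S_1=I$, the domain of $F^\parallel_\lambda$ is
$0\preceq K\prec\lambda I$. The Neumann series gives
\begin{equation}\label{eq:words}
F^\parallel_\lambda(K)_{jl}=\sum_{m\ge0}\lambda^{-m-1}
\sum_{j=j_0,j_1,\dots,j_m=l}K_{j_0j_1}\cdots K_{j_{m-1}j_m}\,
\frac{\tr(\Sigma_{j_0}\cdots\Sigma_{j_m})}N.
\end{equation}
The last factor is at most $a^2$ if every index equals $1$, and at most $b^2$
otherwise. Substituting these bounds gives the series of $F^\circ_\lambda$.
Hence $F^\parallel_\lambda(K)\le F^\circ_\lambda(K)$ whenever $K\ge0$.

Let $\lambda$ be feasible for $F^\parallel$ or for $F^\circ$. Take $T_*$ from
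Lemma~\ref{lem:fixed}, and put $K_*:=K(T_*)$. In both cases,
$K_*\prec\lambda I$ and $F^\parallel_\lambda(K_*)\le T_*$. Fix an arbitrary
coupling. We construct $D$ by a fixed-point argument on the compact convex set
\[
\mathcal C:=\big\{\Gamma\in\R^{2n\times2n}:\Gamma\succeq0,\
\|\Gamma_{jl}\|\le(K_*)_{jl}\text{ for }j,l=1,2\big\}.
\]
Every $\Gamma\in\mathcal C$ has $\|\Gamma\|\le\|K_*\|<\lambda$. With
$S:=\diag(\Sigma_1^{1/2},\Sigma_2^{1/2})$, the matrix
\[
D=D(\Gamma):=\big((1+\eps)\lambda I-S\Gamma S\big)^{-1}
\]
therefore satisfies $0\prec D\preceq(\eps\lambda)^{-1}I$. Horn's inequality
for singular values,
$\|A_1\cdots A_q\|_*\le\sum_\ell\prod_i s_\ell(A_i)$, gives
\[
\|\Sigma_{j_0}\Gamma_{j_0j_1}\Sigma_{j_1}\cdots
\Gamma_{j_{m-1}j_m}\Sigma_{j_m}\|_*
\le(K_*)_{j_0j_1}\cdots(K_*)_{j_{m-1}j_m}\tr(\Sigma_{j_0}\cdots\Sigma_{j_m}).
\]
Expanding $SDS$ and comparing with \eqref{eq:words}, we find
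$\|B_{jl}\|_*\le NF^\parallel_\lambda(K_*)_{jl}\le N(T_*)_{jl}$. This is the
first condition in \eqref{eq:certificate}.

Now define $\Gamma'$ by its blocks
\[
\Gamma'_{jl}:=\E\big[K(T_{D(\Gamma)}(V))_{jl}\,g_jg_l^\top\big].
\]
It is positive semidefinite. By (K2) and Cauchy--Schwarz,
$\|\Gamma'_{jl}\|\le(K_*)_{jl}$. Thus $\Gamma\mapsto\Gamma'$ maps $\mathcal C$
to itself, and it is continuous by dominated convergence. Brouwer's theorem
gives a fixed point. There $S\Gamma S=Q$, which is the second condition in
\eqref{eq:certificate}. Lemma~\ref{lem:certificate} yields
$\cE\le(1+C\eps)\lambda$. Taking the infimum over $\lambda$ and using
Lemma~\ref{lem:nested} proves the first assertion.

For the independent coupling, let $\lambda$ be feasible for $F^\perp$. The
fixed point $T_*$ is diagonal by \eqref{eq:Fperp}. Take
$D:=((1+\eps)\lambda I-\Sigma^\perp[K(T_*)])^{-1}$, which is block diagonal.
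Then $T_D(V)=T_*$, $B_{12}=0$ and $\tr B_{jj}\le N(T_*)_{jj}$. So
Lemma~\ref{lem:certificate} applies and proves the second assertion.
\end{proof}

\section{Lower Bound}

We prove two lower bounds. The first holds for every coupling and comes from
an explicit pair of test vectors.

\begin{proposition}\label{prop:psi}
Every coupling satisfies $\cE\ge(1-Cr^{-1/2}-CN^{-1/2})\Psi(a,b)$ and
$\cE\gtrsim\cR$.
\end{proposition}

\begin{proof}
Choose a unit vector $e$ with $\Sigma_Ye=e$, and set
\[
\eta:=\langle Y,e\rangle,\quad Z:=XY^\top-\Sigma_{XY},\quad u:=\eta Y-e,\quad
w:=Me,\quad h:=e+\frac1N\sum_{i=1}^Nu_i.
\]
Both $Z$ and $u$ are centered. By independence of the observations,
\[
\E\langle w,Mh\rangle=\frac1N\E\|Ze\|^2+\frac1{N^2}\E\langle Ze,Zu\rangle.
\]
We have $Ze=\eta X-\Sigma_{XY}e$ and $Zu=\eta(\|Y\|^2-1)X-\Sigma_{XY}u$, with
$\|\Sigma_{XY}\|\le1$. In each fixed $L_q$, $\|X\|^2-r=O(\sqrt r)$ and
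$\|Y\|=O(\sqrt{r_Y})$. Also $\E\eta^2\|Y\|^2=r_Y+2$. These facts concern the
marginals only, so H\"older's inequality gives, for every coupling,
\[
\E\|Ze\|^2=r+O(\sqrt r),\qquad
\E\langle Ze,Zu\rangle=r(r_Y+1)+O(\sqrt r\,r_Y).
\]
Put $\delta:=r^{-1/2}+N^{-1/2}$. It follows that
\begin{equation}\label{eq:test}
\E\langle w,Mh\rangle\ge(1-C\delta)\Psi^2,\qquad
\E\|w\|^2=(1+O(\delta))a^2,\qquad \E\|h\|^2=1+b^2+\frac1N.
\end{equation}
For i.i.d.\ centered vectors $\zeta_i$,
\[
\Var\Big\|\sum_i\zeta_i\Big\|^2
\le N\,\E\|\zeta_1\|^4+2N^2\|\E\zeta_1\zeta_1^\top\|_F^2.
\]
The covariances of $Ze$ and $u$ have norm at most $3$ and traces $O(r)$ and
$O(r_Y)$. The fourth moments of their norms are $O(r^2)$ and $O(r_Y^2)$. Hence
$\Var\|w\|^2\lesssim\delta^2a^4$ and $\Var\|h\|^2\lesssim(1+b^2)^2/N$.
Consequently,
\[
\frac{\|w\|\|h\|}\Psi\le\frac{\|w\|^2}{2a^2}+\frac{\|h\|^2}{2(1+b^2)}=:1+\gamma,
\qquad\|\gamma\|_{L_2}\lesssim\delta.
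\]
By \eqref{eq:test} and \eqref{eq:apriori},
\[
(1-C\delta)\Psi\le\E\big[\|M\|(1+\gamma)\big]\le\cE+C\delta\Psi.
\]
This proves the first assertion.

It also gives $\cE\gtrsim\cR$ when $r$ and $N$ are both large.
Lemma~\ref{lem:few} gives the same when $a$ is large. In the remaining cases
$r\lesssim1$, so $\cR\lesssim N^{-1/2}$. Let $\xi$ be a standard Gaussian
coordinate of $X$. Under any coupling, $\mathbb P(|\xi\eta|\ge1/16)\ge1/2$. On
the other hand, for a sufficiently small universal $x\le1/32$,
\[
\mathbb P(|\xi\eta|\le x)\ge\mathbb P(|\xi|\le x^2)-\mathbb P(|\eta|>1/x)\gtrsim1.
\]
Thus $\Var(\xi\eta)\gtrsim1$, while $\E(\xi\eta)^4\lesssim1$. Interpolating
the second moment between the first and the fourth gives
$\cE\ge\E|N^{-1}\sum_i\xi_i\eta_i-\E\xi\eta|\gtrsim N^{-1/2}$.
\end{proof}

The second lower bound takes the full covariance into account and requires
joint Gaussianity.

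\begin{proposition}\label{prop:gauss}
Let $r$ be large and $a\le1/\eps$. Every Gaussian coupling satisfies
$\Lambda(\Sigma)\le(1+C\eps)\cE$.
\end{proposition}

\begin{proof}
We obtain a feasible point from a truncated expectation of the resolvent of
$H$. Let $G\in\R^{2n\times N}$ have independent $\mathcal N(0,1/N)$ entries.
Put $A_1:=\diag(I,0)\Sigma^{1/2}$, $A_2:=\diag(0,I)\Sigma^{1/2}$ and
$W_j:=A_jG$. Then $\|A_j\|=1$, $\|A_j\|_F^2\le r$, and we may write
\[
H=\sum_{l,m}J_{lm}W_lW_m^\top-\Sigma[J],\quad
\Sigma[K]=\sum_{l,m}K_{lm}A_lA_m^\top,\quad
\cT(D)_{lm}=\frac1N\tr(A_l^\top DA_m).
\]

\emph{Step 1: truncation.} Set $L:=1+a\le2/\eps$, $\delta:=\eps\cE$ and
$\omega:=\max_j\|W_j\|$. By \eqref{eq:apriori}, $a\lesssim\cE\lesssim aL$. We
use the Gaussian Poincar\'e inequality in the form
\[
\|f-\E f\|_{L_q}\lesssim N^{-1/2}\big\|\,\|\nabla_Gf\|_F\big\|_{L_q},
\qquad q=2,4.
\]
The function $\omega$ is $1$-Lipschitz, $\E\omega\le2L$, and
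$\big\|\nabla\|H\|\big\|_F\le2\omega$. Hence
\[
\pi:=\mathbb P\big(\|H\|>\cE+\delta\ \text{ or }\ \omega>3L\big)
\lesssim\frac{L^4}{N^2\delta^4}+\frac1{N^2L^4}\lesssim\frac1r.
\]
Let $\chi$ be the product of two piecewise linear cutoffs. The first decreases
from $1$ to $0$ as $\|H\|$ goes from $\cE+\delta$ to $\cE+2\delta$. The second
does so as $\omega$ goes from $3L$ to $4L$. Almost everywhere,
$\|\nabla\chi\|_F\lesssim(L/\delta)\mathbf 1_{\{0<\chi<1\}}$.

Let $\lambda_0:=\cE+3\delta$ and $\lambda_1:=\lambda_0+2a(1+b)\lesssim\cE$.
For $\lambda\in[\lambda_0,\lambda_1]$, the resolvent $R:=(\lambda I-H)^{-1}$
satisfies $0\prec R\preceq\delta^{-1}I$ on the support of $\chi$. Define
\[
D:=\E\chi R\succ0,\qquad T:=\cT(D)\succ0.
\]
Both depend continuously on $\lambda$. On the support of $\chi$, we have
$\|\cT(R)\|\le a^2/\delta$, and each entry of $\cT(R)$ has gradient of norm
$O(L\sqrt r/(N\delta^2))$. The Poincar\'e inequality for $\chi\cT(R)$ gives
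\begin{equation}\label{eq:fluct}
\E\chi\|\cT(R)-T\|
\lesssim\frac1{\sqrt N}\bigg(\frac{L\sqrt r}{N\delta^2}
+\frac{a^2L\sqrt\pi}{\delta^2}\bigg)+\frac{\pi a^2}\delta
\lesssim\frac{aL}{N\delta^2}.
\end{equation}

\emph{Step 2: an approximate equation.} Gaussian integration by parts in the
factor $W_k^\top=G^\top A_k^\top$ gives
\begin{align*}
\E\chi W_jW_k^\top R
={}&A_jA_k^\top D+\sum_{l,m}J_{lm}\,\E\chi\,\cT(R)_{kl}W_jW_m^\top R\\
&+\frac1N\sum_{l,m}J_{lm}\,\E\chi\,W_jW_l^\top RA_kA_m^\top R
+\frac1N\E\,W_j(\nabla\chi)^\top A_k^\top R.
\end{align*}
The second line has norm $O(L^2/(N\delta^2))$. By \eqref{eq:fluct}, replacing
$\cT(R)$ with $T$ in the first line costs $O(aL^3/(N\delta^3))$. The latter
bound dominates the former because $\delta\lesssim aL$.

Suppose that $T\in\cU$ and that $K:=K(T)$ has $\tr K\le3\lambda$. The matrix
$B:=J+K=(J-T)^{-1}$ satisfies $B-BTJ=J$ and $\|B\|\lesssim1+\cE$. Multiply the
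last display by $B_{jk}$, sum over $j,k$, and use $HR=\lambda R-I$. The result
is
\[
\big\|(\lambda I-\Sigma[K])D-I\big\|
\lesssim\pi+\frac{(1+\cE)aL^3}{N\eps^3\cE^3}
\lesssim\frac{L^4}{\eps^3r}\lesssim\eps^5.
\]
The matrix $(\lambda I-\Sigma[K])D$ is similar to the symmetric matrix
$D^{1/2}(\lambda I-\Sigma[K])D^{1/2}$. For large $r$ we conclude that
\begin{equation}\label{eq:super}
\lambda I-\Sigma[K]\succeq(1-\eps)D^{-1}.
\end{equation}
In particular, the diagonal blocks give $\tr K\le2\lambda$.

\emph{Step 3: continuation in $\lambda$.} Let $\mathcal A$ be the set of
$\lambda\in[\lambda_0,\lambda_1]$ for which $T\in\cU$ and
$\tr K(T)\le2\lambda$. At $\lambda_1$ we have
$T\preceq\diag(a^2,b^2)/(2a(1+b))$, so (K1) gives $T\in\cU$ and
$\tr K(T)\le4a/3$. Thus $\lambda_1\in\mathcal A$. The set $\mathcal A$ is
closed, since $T^{-1}-J\succeq(2\lambda)^{-1}I$ on it. It is relatively open,
since Step 2 improves $\tr K\le3\lambda$ to $\tr K\le2\lambda$.

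Hence $\lambda_0\in\mathcal A$, and \eqref{eq:super} holds at $\lambda_0$. For
$\lambda':=\lambda_0/(1-\eps)$ it gives $\lambda'I-\Sigma[K]\succeq D^{-1}$,
and so $F^\Sigma_{\lambda'}(K(T))\preceq\cT(D)=T$. Therefore $\lambda'$ is
feasible, and $\lambda'\le(1+C\eps)\cE$.
\end{proof}

\begin{lemma}\label{lem:compare}
Every joint covariance $\Sigma$ with the given marginals satisfies
$\Lambda^\perp\le\Lambda(\Sigma)\le(2/\sqrt3)\Lambda^\perp$.
\end{lemma}

\begin{proof}
Let $\lambda$ be feasible for $F^\Sigma$, with fixed point $T\in\cU_+$, and
let $T^0$ be the diagonal part of $T$. By (K2), $T^0\in\cU$ and
$K(T^0)_{jj}\le K(T)_{jj}$. By the Schur complement formula, the $j$th
diagonal block of $(\lambda I-\Sigma[K(T)])^{-1}$ dominates
$(\lambda I-K(T)_{jj}\Sigma_j)^{-1}$. Thus \eqref{eq:Fperp} gives
$F^\perp_\lambda(K(T^0))\preceq T^0$, which proves the first inequality.

Now let $\lambda$ be feasible for $F^\perp$, with fixed point
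$T^0=\diag(s,t)$. Put $x:=\sqrt{st}<1$ and $\kappa:=2/\sqrt3$. Let
$\widetilde K:=\diag(t,s)/(1-x^2)$ be the diagonal part of $K(T^0)$. By
\eqref{eq:K},
\[
K(T^0/\kappa)\preceq\frac{\diag(t,s)}{\kappa-x}\preceq\kappa\widetilde K,
\]
where the second step uses $\kappa(\kappa-x)-(1-x^2)=(x-1/\sqrt3)^2\ge0$. On
diagonal matrices, $F^\Sigma$ and $F^\perp$ have the same domain and values.
Hence
\[
F^\Sigma_{\kappa\lambda}(K(T^0/\kappa))
\preceq F^\Sigma_{\kappa\lambda}(\kappa\widetilde K)
=\kappa^{-1}F^\perp_\lambda(\widetilde K)=T^0/\kappa,
\]
and $\kappa\lambda$ is feasible for $F^\Sigma$.
\end{proof}

The last lemma covers sample sizes much smaller than $r$. Let $\mathbf X$ and
$\mathbf Y$ be the matrices with columns $X_i/\sqrt N$ and $Y_i/\sqrt N$.

\begin{lemma}\label{lem:few}
Let $\nu:=\E\|\mathbf Y\|$. Then $1+b\lesssim\nu\le1+b$, and
$|\cE-a\nu|\lesssim\nu$ for every coupling.
\end{lemma}

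\begin{proof}
The upper bound on $\nu$ is the Chevet--Gordon inequality. The lower bound
follows by considering the first row and the first column of $\mathbf Y$. The
two-sided Chevet inequality \cite[Chapter 11]{Ver} gives
\[
\E\sup_{\|y\|=1}\big|\,\|\mathbf Xy\|-N^{-1/2}\E\|X\|\,\big|\lesssim1.
\]
Since $|\E\|X\|-\sqrt r|\le1$, Gaussian concentration shows that
$\zeta:=\sup_{\|y\|=1}|\,\|\mathbf Xy\|-a|$ has $\E\zeta^2\lesssim1$. It also
gives $\E\|\mathbf Y\|^2\lesssim\nu^2$. Finally,
$M=\mathbf X\mathbf Y^\top-\Sigma_{XY}$, so
$\big|\,\|M\|-a\|\mathbf Y\|\,\big|\le\zeta\|\mathbf Y\|+1$. Cauchy--Schwarz
completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

In each example $N\to\infty$ and $r_X\asymp r_Y\asymp N$, with constants
depending on the fixed parameters. Theorem~\ref{thm:upper} and
Propositions~\ref{prop:psi} and~\ref{prop:gauss} are therefore available.

\paragraph{The function $\Phi$ is attained.}
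Let $X$ be standard Gaussian of dimension $\lceil a_0^2N\rceil$, and let $Y$
consist of its first $\lceil b_0^2N\rceil$ coordinates. This coupling is
aligned, and \eqref{eq:words} gives $F^\parallel=F^\circ$. Hence
$\Lambda^\parallel=\Phi(a,b)$ by Lemma~\ref{lem:nested}. Since $\Phi$ is
continuous, Theorem~\ref{thm:upper} and Proposition~\ref{prop:gauss} give
$\cE\to\Phi(a_0,b_0)$.

\paragraph{The function $\Psi$ is attained.}
Let $X$ and $Y$ be independent, with
\[
\Sigma_X=\diag\big(1,N^{-1}I_{\lceil a_0^2N^2\rceil}\big),\qquad
\Sigma_Y=\diag\big(1,N^{-1}I_{\lceil b_0^2N^2\rceil}\big).
\]
Fix $\lambda>\lambda'>\Psi(a_0,b_0)$ and put
$T:=\diag(a_0^2,b_0^2)/\lambda'\in\cU$. Then
\[
K(T)_{11}\le K(T)_{22}=\frac{a_0^2\lambda'}{\lambda'^2-a_0^2b_0^2}<\lambda'.
\]
By \eqref{eq:Fperp}, $F^\perp_\lambda(K(T))\to\diag(a_0^2,b_0^2)/\lambda\prec T$.
So $\lambda$ is feasible for all sufficiently large $N$.
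Theorem~\ref{thm:upper} and Proposition~\ref{prop:psi} give
$\cE\to\Psi(a_0,b_0)$.

\paragraph{The constant $2/\sqrt3$ is attained.}
Let $\Sigma_X=\Sigma_Y=I_N$. The first example gives
$\cE^\parallel\to\Phi(1,1)=3$. The matrix $T=I/\sqrt3$ is a fixed point for
$F^\perp_\lambda$ at $\lambda=3\sqrt3/2$. Thus $\limsup\cE^\perp\le3\sqrt3/2$,
and $\liminf\cE^\parallel/\cE^\perp\ge2/\sqrt3$.

\paragraph{A coupling with smaller error than independence.}
Let $X\sim\mathcal N(0,I_N)$ and $\eta\sim\mathcal N(0,1)$ be independent. Set
$\varsigma=1$ if $|\eta|\le1$ and $\varsigma=-1$ otherwise. For a small fixed
$\theta>0$, let
\[
Y:=(\eta,\theta\varsigma X).
\]
Given $\eta$, the vector $\varsigma X$ is standard Gaussian. So $Y$ is
Gaussian with covariance $\diag(1,\theta^2I_N)$. Since
$\mathbb P(|\eta|\le1)>1/2$ and
$\E\eta^2\mathbf 1_{\{|\eta|\le1\}}\le2/(3\sqrt{2\pi})<1/2$,
\[
\alpha:=\E\varsigma>0,\qquad\alpha':=\E\varsigma\eta^2<0.
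\]
Write $\vec\eta=(\eta_i)_{i\le N}$ and $\Omega=\diag(\varsigma_i)$. Then
$M=[\,w\ \ \theta E\,]$, where
\[
w=N^{-1/2}\mathbf X\vec\eta,\qquad E=\mathbf X\Omega\mathbf X^\top-\alpha I.
\]
Under the independent coupling, $M$ has the same form with
$E=\mathbf X\mathbf X'^\top$, where $\mathbf X'$ is a further independent copy
of $\mathbf X$. In both cases $\|w\|\to1$ in probability, and $\|E\|\le6$ with
probability tending to one. We show below that $w^\top(EE^\top)^jw$ converges
in probability to a constant $m_j$ for $j=1,2$. Second-order perturbation of
the simple top eigenvalue of $ww^\top$ then gives
\begin{equation}\label{eq:perturb}
\|M\|^2=\lambda_{\max}(ww^\top+\theta^2EE^\top)
=1+m_1\theta^2+(m_2-m_1^2)\theta^4+O(\theta^6)+o_{\mathbb P}(1).
\end{equation}

Put $U:=\mathbf X^\top\mathbf X$ and $U':=\mathbf X'^\top\mathbf X'$. The
signs of the $\eta_i$ are independent of $(|\eta_i|)_i$, $\Omega$, $U$ and
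$U'$. A conditional variance computation shows that $w^\top(EE^\top)^jw$
equals, up to $o_{\mathbb P}(1)$,
\[
\frac1N\tr\big[\diag(\eta_i^2)\,U(\Omega U-\alpha I)^{2j}\big]
\qquad\text{and}\qquad\frac1N\tr\big[U(U'U)^j\big]
\]
under the two couplings, respectively. A square Wishart matrix is
asymptotically free from the independent matrices that occur here, and all its
limiting free cumulants equal one. By \cite[Lecture 14]{NS}, the limiting
normalized trace $\tau$ satisfies, for such matrices $B_0,\dots,B_q$,
\begin{equation}\label{eq:NC}
\tau(B_0UB_1U\cdots B_qU)=\sum_{\mathcal P}\prod_{\cI\in\mathcal P}
\tau\Big(\prod_{i\in\cI}B_i\Big),
\end{equation}
where $\mathcal P$ ranges over the noncrossing partitions of $\{0,\dots,q\}$.

For the independent coupling, apply \eqref{eq:NC} with $U'$ in place of $U$.
It gives $m_1=\tau(U^2)=2$ and $m_2=\tau(U^3)+\tau(U^2)\tau(U)=7$.

For the dependent coupling, take $B_0=\diag(\eta_i^2)$ and $B_i=\Omega$ for
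$i\ge1$. By inclusion--exclusion, subtracting $\alpha I$ removes the
partitions with a singleton in $\{1,\dots,2j\}$. For $j=1$, two partitions
remain, each of weight one, so $m_1=2$. For $j=2$, nine remain. The partitions
$\{0,1\},\{2,3,4\}$ and $\{0,4\},\{1,2,3\}$ have weight $\alpha\alpha'$, and
the other seven have weight one. Thus $m_2=7+2\alpha\alpha'$.

By \eqref{eq:apriori}, $\|M\|$ is uniformly integrable. Taking square roots
and expectations in \eqref{eq:perturb} gives
\[
\limsup_{N\to\infty}\frac{\cE}{\cE^\perp}\le1+\alpha\alpha'\theta^4+O(\theta^6),
\]
which is less than one for small $\theta$.

\end{document}
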